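# On recovering missing values for arbitrary sequences: a pathwise form of Kolmogorov's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies recovery of a missing value of a finite real sequence for which no probabilistic model, bound or spectral zero is given. For each $n$ and $\varepsilon\in(0,1]$, one recovery rule is constructed that works for every sequence. Outside at most $Cn/\varepsilon^2$ positions of the missing value, its total squared error is at most $1+\varepsilon$ times that of the best even kernel of order $n$, chosen with full knowledge of the sequence. The number of exceptions does not depend on the length of the sequence, and its linear growth in $n$ is optimal. A similar bound holds with Kolmogorov's formula evaluated at the smoothed periodogram of the sequence. The kernel bound extends to patterns of $M$ missing values, for kernels judged in both directions of time, with an extra factor $M^{3/2}\log 2n$ in the number of exceptions. Finally, Kolmogorov's condition is necessary and sufficient for all sequences with a given power spectrum to be recoverable with an error tending to zero in density.

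**Key words:** data recovery, individual sequences, Kolmogorov's interpolation formula, unknown spectrum, frequency criterion, robustness.

## I. Introduction

How accurately can a lost sample be restored from the remaining ones? For a stationary Gaussian process with spectral density $\phi$, Kolmogorov [1] showed that the least mean square error is

$$\sigma^2(\phi)=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\phi(\omega)}\Big)^{-1}.\tag{1}$$

In particular, recovery is exact if and only if the integral diverges.

Dokuchaev [2] asked for a counterpart of this theory in which there is only one sequence, and the estimate must come from the properties of that sequence. He obtained recovering kernels for square-summable sequences whose Z-transform vanishes at prescribed periodic points, and left open whether necessary conditions exist in the pathwise setting. Other types of degeneracy are treated in [3], [4]. These kernels require the location of the degeneracy to be known in advance.

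Methods that learn the kernel from the data are classical [5], [6], but their guarantees rest on a model. For example, the bounds of [7] for blind prediction of order $n$ from $N$ samples require a Gaussian process with a density bounded above and below, and contain the term $n^2\sqrt{\log n/N}$. Hankel matrix completion [8] and Fourier $L^1$ minimization [9] rely on a sparse or concentrated spectrum. Ostrovskii [10] attains nearly linear dependence on the order when denoising exact solutions of an unknown recurrence in white Gaussian noise.

For individual sequences, one can compete with the best *causal* linear predictor [11], [12]. The excess error there is additive and proportional to the squared amplitude, so it dominates when recovery is almost exact. The underlying aggregation of predictors also has no general two-sided analogue. Of the two rules that complete a binary sequence to even and to odd parity, one is always perfect, yet every rule fails at half of the positions on average (compare [13]).

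The present paper shows that, for linear kernels, the obstacle can be overcome with no assumption on the sequence. One rule matches the best even kernel of order $n$ within the factor $1+\varepsilon$, outside $Cn/\varepsilon^2$ positions (Theorem 1). The bound is multiplicative, so it stays informative when the optimal error is exponentially small or zero. It gives a version of (1) for every finite record (Theorem 2), and the order $n$ cannot be improved (Theorem 3). It also gives a necessary and sufficient frequency criterion for sequences with a power spectrum (Theorem 4).

The main difficulty is that the missing value enters about $n$ rows of the least squares problem from which the kernel must be learned. The usual count of leverages therefore leaves about $n^2$ positions uncontrolled. We remove this loss in two steps: a trace inequality for the forward–backward covariance matrix, and an adaptive reweighting of the segments of the record.

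Several tools come from earlier work.

- The kernels are built from Capon's spectral estimate [14] and resemble the Christoffel filters of [10].
- The final iteration is the reweighting method for the log-determinant [15], [16].
- Shared random thresholds are used as in [17].
- For several missing values, we use a pairwise test modelled on $\rho$-estimation [18], volumetric spanners [19], and a dyadic count similar to the sensitivity bounds of [20].

## II. Some definitions and background

All sequences are real. We write $\circ$ for convolution, $X(z)=\sum_t x(t)z^{-t}$ for the Z-transform, and $\delta_0$ for the unit impulse. For matrices, $\preceq$ is the positive semidefinite order and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants, which may change from line to line.

We use Kolmogorov's theorem [1] in the following form. Let $\mu$ be a finite nonnegative even measure on the circle with absolutely continuous part $\phi\,d\omega/2\pi$. Then

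$$\inf_h\int|1-H(e^{i\omega})|^2d\mu(\omega)=\sigma^2(\phi),\tag{2}$$

where $h$ runs over finitely supported kernels with $h(0)=0$. By convexity, even kernels suffice.

### The recovery problem

A *record* is a vector $x=(x(1),\dots,x(N))$. A *pattern* is a finite set $S\subset\mathbb Z$ containing $0$. Put $M=|S|$ and $r=\max S-\min S$.

**Definition 1.** A *recovery rule* is a family of Borel functions $\widehat x(t)$ of the record, $1\le t\le N$, such that $\widehat x(t)$ depends only on the values $x(s)$ with $s\notin t+S$.

Each $t$ is thus a separate experiment, in which the values on $t+S$ are lost. The other lost values can be estimated by recentring $S$. A single missing value corresponds to $S=\{0\}$.

Suppose that $S\subset[-n,n]$. Let $\mathcal H_n$ be the set of kernels supported in $[-n,n]$ with $h(-s)=0$ for $s\in S$. With $\check h(s)=h(-s)$, define

$$\mathcal E(h,x)=\frac12\sum_{t=n+1}^{N-n}\Big(|x(t)-(h\circ x)(t)|^2+|x(t)-(\check h\circ x)(t)|^2\Big),\qquad \mathcal E_n(x)=\min_{h\in\mathcal H_n}\mathcal E(h,x).$$

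If $S=-S$, then $\mathcal E_n(x)$ is the total squared error of the best even kernel in $\mathcal H_n$. If $x$ vanishes at its first and last $2n$ places, the two directions of time give equal sums, and $\mathcal E_n(x)$ is the error of the best kernel in $\mathcal H_n$. The minimizer may depend on the whole record, including the values to be recovered.

## III. The main results

### Recovering kernels

Fix an integer $d\ge\max(2,r)$ and put $d'=d+r$. The *windows* of $x$ are

$$x^{(j)}=(x(j+1),\dots,x(j+d))^\top,\qquad 0\le j\le N-d.$$

Let $J$ be the matrix that reverses the order of coordinates. For a set $P$ of window indices, put

$$R_P(x)=\frac12\sum_{j\in P}\big(x^{(j)}x^{(j)\top}+Jx^{(j)}x^{(j)\top}J\big).$$

We write $R(x)$ when all windows are used.

Call $t$ *interior* if $4d<t\le N-4d$. A *completion* at $t$ is a record $x+u_t$, where $u$ is supported in $S$ and $u_t=u(\cdot-t)$. The set of completions is determined by the observed values. The windows that meet $t+S$ have indices in

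$$P_t=\{t+\min S-d,\dots,t+\max S-1\},\qquad |P_t|=d'.$$

The matrix $T=\sum_j u_t^{(j)}x^{(j)\top}$ has entries $T_{pq}=\sum_s u(s)x(t+s+q-p)$. It is Toeplitz, so $JTJ=T^\top$. Put

$$A_t(u)=\tfrac12(T+T^\top),\qquad D(u)=\sum_{j\in\mathbb Z}u^{(j)}u^{(j)\top}.$$

Then

$$R_P(x+u_t)=R_P(x)+2A_t(u)+D(u)\qquad\text{if }P\supset P_t.\tag{3}$$

All matrices in (3) are symmetric and commute with $J$. Also $D(u)$ is positive definite for $u\neq0$, and $D(\delta_0)=I$.

Our basic operation is to choose a positive definite matrix $W$ and take the completion $y$ that minimizes $\operatorname{tr}(WR(y))$. For $S=\{0\}$, this gives $y(t)=(h\circ x)(t)$ with the transfer function

$$H(e^{i\omega})=1-\frac{e_\omega^*We_\omega}{\operatorname{tr}W},\qquad e_\omega=(e^{iq\omega})_{q=1}^d.\tag{4}$$

The ideal choice is $W=R(x)^{-1}$, but it depends on the missing values. The following lemmas show how to approach it.

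**Lemma 1.** Let $W\succeq0$ commute with $J$. Write $A_t=A_t(u)$, $D=D(u)$ and $R_t=R_{P_t}(x)$.

(i) For interior $t$ and any $a>0$,

$$\pm2A_t\preceq aR_t+a^{-1}D,\qquad(\operatorname{tr}WA_t)^2\le\operatorname{tr}(WD)\operatorname{tr}(WR_t),$$

$$\operatorname{tr}(WA_tWA_t)\le\operatorname{tr}(WDWR_t).$$

(ii) If $t$ runs over interior positions with $P_t\subset P$, then

$$\sum_tR_t\preceq d'R_P(x),\qquad\sum_t(\operatorname{tr}WA_t)^2\le d'\operatorname{tr}(WDWR_P(x)).$$

**Lemma 2.** Among all completions of $x$ at all interior positions, at most one record $y$ has singular $R(y)$.

In Lemmas 3–5, $R=R(x)$ is invertible. We consider only *regular* positions, meaning interior positions at which $R(y)$ is invertible for every completion $y$. Define

$$\|u\|_x^2=\operatorname{tr}(R^{-1}D(u)),\qquad\kappa(x)=\max_{\|u\|_x=1}u(0)^2.$$

Call a completion $x+u_t$ *close* if $\|u\|_x\le1/4$.

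**Lemma 3.** Given a completion $y_0$ at $t$, let $y_{k+1}$ minimize $\operatorname{tr}(R(y_k)^{-1}R(y))$ over completions $y$, and put $\widehat x(t)=\limsup_k y_k(t)$. Let $\varepsilon\in(0,1]$. Discard the positions at which $y_0$ is not close. After discarding at most $CM^{3/2}d/\varepsilon$ further positions,

$$\sum_t|\widehat x(t)-x(t)|^2\le(1+\varepsilon)\,d'\kappa(x).$$

**Lemma 4.** If $M=1$, a completion can be chosen from the observed values so that it is close at all but $Cd$ regular positions.

**Lemma 5.** For any $M$, a completion can be chosen from the observed values so that it is close at all but $CMd\log d$ regular positions.

### Recovery for arbitrary records

**Theorem 1.** Let $n,N\ge1$ and $\varepsilon\in(0,1]$, and let $S\subset[-n,n]$ be a pattern. There is a recovery rule such that, for every $x\in\mathbb R^N$,

$$\sum_{t\notin E}|\widehat x(t)-x(t)|^2\le(1+\varepsilon)\,\mathcal E_n(x)\tag{5}$$

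for a set $E=E(x)\subset\{1,\dots,N\}$ with $|E|\le m$. Here

$$m=\frac{Cn}{\varepsilon^2}\quad\text{if }M=1,\qquad m=\frac{CM^{3/2}\,n\log 2n}{\varepsilon^2}\quad\text{in general}.$$

For the frequency form, extend $x$ by zero. Let $\phi_d$ be the Fejér mean of the periodogram $|X(e^{i\omega})|^2/N$:

$$\phi_d(\omega)=\frac1N\sum_{|s|<d}\Big(1-\frac{|s|}d\Big)e^{is\omega}\sum_tx(t)x(t+s).$$

**Theorem 2.** Let $S=\{0\}$, $d\ge2$ and $\varepsilon\in(0,1]$. There is a recovery rule such that, for every $x\in\mathbb R^N$ and some $E=E(x)$ with $|E|\le Cd/\varepsilon$,

$$\frac1N\sum_{t\notin E}|\widehat x(t)-x(t)|^2\le(1+\varepsilon)\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{\phi_d(\omega)}\Big)^{-1}.$$

The exceptional positions cannot be avoided, even away from the ends of the record.

**Theorem 3.** For every $B\ge1$ there is $c_B>0$ with the following property. Let $n$ be large enough, $N\ge5n$ and $S=\{0\}$. For every recovery rule there is a record $x$, vanishing at its first and last $2n$ places, for which

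$$\sum_{t\notin E}|\widehat x(t)-x(t)|^2\le B\,\mathcal E_n(x)\quad\text{implies}\quad|E|\ge c_Bn.$$

### A necessary and sufficient frequency criterion

Let $\mu$ and $\phi$ be as in (2). Let $\mathcal X(\mu)$ be the class of two-sided sequences with power spectrum $\mu$ in Wiener's sense:

$$\lim_{N\to\infty}\frac1{2N}\sum_{|t|\le N}x(t)x(t+s)=\int e^{is\omega}d\mu(\omega),\qquad s\in\mathbb Z.$$

A rule is now a family of Borel functions $\widehat x(t)$ of $\{x(s)\}_{s\ne t}$. Its error is measured by

$$\ell(x)=\sup_{B>0}\ \limsup_{N\to\infty}\frac1{2N}\sum_{|t|\le N}\min\big(|\widehat x(t)-x(t)|^2,B\big).$$

Thus $\ell(x)=0$ means that the error tends to zero in density.

**Theorem 4.**

(i) There is one rule for which $\ell(x)\le\sigma^2(\phi)$ for every $\mu$ and every $x\in\mathcal X(\mu)$.

(ii) For every $\mu$ and every rule, even one that depends on $\mu$, we have $\sup_{x\in\mathcal X(\mu)}\ell(x)\ge\sigma^2(\phi)$.

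Hence a rule with $\ell\equiv0$ on $\mathcal X(\mu)$ exists if and only if $\int d\omega/\phi=\infty$.

### On the case of stationary processes

Let $x$ be a strictly stationary process with finite variance. Let $\sigma_n^2$ be the least mean square error of a linear estimate of $x(0)$ from $\{x(s):|s|\le n,\ s\notin S\}$.

**Corollary 1.** With the parameters of Theorem 1, there is a randomized estimate $\widehat x(0)$, based on $\{x(s):|s|<N,\ s\notin S\}$ and not depending on the law of $x$, such that

$$\mathbb E\big[|\widehat x(0)-x(0)|^2\,\mathbf 1_\Omega\big]\le(1+\varepsilon)\sigma_n^2$$

for an event $\Omega$ of probability at least $1-m/N$.

For one missing value, at fixed accuracy and confidence, not knowing the spectrum therefore costs only a constant factor in the number of observations. Gaussianity, mixing, ergodicity and bounds on the spectral density are not needed.

## IV. Proofs

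*Proof of Lemma 1.* Stack $x^{(j)}$ and $u_t^{(j)}$ into one vector, and sum the outer products over $j\in P_t$. Average the result with its conjugate by $\operatorname{diag}(J,J)$. This gives the first of the inequalities

$$\begin{pmatrix}R_t&A_t\\A_t&D\end{pmatrix}\succeq0,\qquad\begin{pmatrix}D&-A_t\\-A_t&R_t\end{pmatrix}\succeq0.$$

The second follows by exchanging the blocks and changing a sign.

Testing the first matrix on $(a^{1/2}v,\pm a^{-1/2}v)$ gives the first claim of (i). Now multiply all blocks by $W^{1/2}$ on both sides. The traces of the four blocks form a positive semidefinite $2\times2$ matrix, which gives the second claim. The product of the two block matrices has nonnegative trace, which gives the third.

Each window index belongs to at most $d'$ sets $P_t$. This gives the first claim of (ii). Next,

$$\operatorname{tr}WA_t=\sum_{j\in P_0}\langle Wu^{(j)},x^{(t+j)}\rangle.$$

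By the Cauchy–Schwarz inequality,

$$\sum_t(\operatorname{tr}WA_t)^2\le d'\sum_{j\in P_0}\sum_{l\in P}\langle Wu^{(j)},x^{(l)}\rangle^2=d'\operatorname{tr}(WDWR_P(x)).$$

The last equality holds because $WDW$ commutes with $J$. $\square$

*Proof of Lemma 2.* Suppose that $R(y)g=0$ and $R(y')g'=0$ with $g,g'\ne0$. Then $g$ is orthogonal to all windows of $y$, and $g'$ to all windows of $y'$. Hence the nonzero filter $g\circ g'$ is orthogonal to all segments of length $2d-1$ of both records, and so of $y-y'$.

This difference is supported in $(3d,N-3d]$. Every segment of that length meeting its support therefore lies inside the record. A convolution of two nonzero finitely supported sequences is nonzero, so $y=y'$. $\square$

*Proof of Lemma 3.* Put $W=R^{-1}$. In this proof, norms and inner products of vectors supported in $S$ are those of $\|\cdot\|_x$.

For each $t$, define $w_t$ by $\langle w_t,v\rangle=-\operatorname{tr}WA_t(v)$ for all $v$. This is the error produced by the ideal choice of $W$. Put

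$$\alpha_t=\max_{\|v\|=1}\|W^{1/2}A_t(v)W^{1/2}\|_{\rm HS}.$$

By Lemma 1, both $\sum_t\langle w_t,v\rangle^2$ and $\sum_t\|W^{1/2}A_t(v)W^{1/2}\|_{\rm HS}^2$ are at most $d'\|v\|^2$. Apply this to an orthonormal basis, and to the vector representing the functional $u\mapsto u(0)$. We obtain

$$\sum_t\|w_t\|^2\le Md',\qquad\sum_t\alpha_t^2\le Md',\qquad\sum_tw_t(0)^2\le d'\kappa(x).\tag{6}$$

Let $\delta^2=\varepsilon/(144\sqrt M)$. Discard the positions with $\max(\alpha_t,\|w_t\|)>\delta$. There are at most $2Md'/\delta^2$ of them.

At a remaining position, let the current completion be $y=x+u_t$ with $\|u\|\le1/4$. By (3),

$$\|W^{1/2}(R(y)-R)W^{1/2}\|_{\rm HS}\le\eta:=(2\delta+\|u\|)\|u\|\le\tfrac18.$$

Hence $R(y)^{-1}=W^{1/2}(I+Q)W^{1/2}$ with $\|Q\|_{\rm HS}\le2\eta$.

The next error $u^+$ minimizes $2\operatorname{tr}(R(y)^{-1}A_t(v))+\operatorname{tr}(R(y)^{-1}D(v))$ over $v$. The first trace differs from $-\langle w_t,v\rangle$ by at most $2\eta\delta\|v\|$. The second differs from $\|v\|^2$ by at most $2\eta\|v\|^2$. The normal equations therefore give

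$$\|u^+-w_t\|\le2\eta(\delta+\|u^+\|)\le2\eta(2\delta+\|u^+-w_t\|).$$

It follows that

$$\|u^+-w_t\|\le6\delta(2\delta+\|u\|)\|u\|\le\tfrac12\|u\|.$$

So all iterates are close, and along the iteration $\limsup\|u\|\le2\|w_t\|\le2\delta$. Substituting this back gives $\limsup\|u-w_t\|\le48\delta^2\|w_t\|$. Hence

$$|\widehat x(t)-x(t)-w_t(0)|\le48\delta^2\sqrt{\kappa(x)}\,\|w_t\|.$$

By (6), the sum of squared errors is at most $(1+\varepsilon/3)^2d'\kappa(x)\le(1+\varepsilon)d'\kappa(x)$. $\square$

*Proof of Lemma 4.* Put $Y=\operatorname{tr}R^{-1}$. A completion with error $a=y(t)-x(t)$ is close exactly when $a^2Y\le1/16$. Since $I\preceq YR$, Lemma 1(i) shows that

$$a^2\operatorname{tr}R(x)^{-1}\le\tfrac1{16}\quad\Longrightarrow\quad R(y)\succeq\tfrac12R(x).\tag{7}$$

The same holds with $x$ and $y$ exchanged.

We first define a random schedule of weights using the whole record. We then show that, at almost all positions, this schedule can be reproduced without the missing value.

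*Step 1: segments and weights.* Cut the interior positions into consecutive intervals of length $d$, the last one possibly shorter. Treat the even and the odd intervals separately, and let $\mathcal T_1,\dots,\mathcal T_L$ be one of these two families. Put $K=128$. If $L<K$, discard the family.

The sets $P^i=\bigcup_{t\in\mathcal T_i}P_t$ are disjoint. Put $G_i(y)=R_{P^i}(y)$. Then $\sum_iG_i(x)\preceq R$, and a value at $t\in\mathcal T_j$ enters only $G_j$. For positive weights $\lambda=(\lambda_i)$, define

$$W_\lambda(y)=\Big(I+\sum_i\lambda_iG_i(y)\Big)^{-1},\qquad F_\lambda(y)=\operatorname{tr}W_\lambda(y),\qquad\Delta_i(y)=1-\frac{F_{\lambda^{(i)}}(y)}{F_\lambda(y)},$$

where $\lambda^{(i)}$ is $\lambda$ with $\lambda_i$ doubled. For $y=x$, we write $G_i,W,F,\Delta_i$, and put $\theta_i=\lambda_i\operatorname{tr}(W^2G_i)/F$.

The matrix $\Gamma=\lambda_iW^{1/2}G_iW^{1/2}$ satisfies $0\preceq\Gamma\preceq I$. Doubling $\lambda_i$ decreases $W$ by $W^{1/2}\Gamma(I+\Gamma)^{-1}W^{1/2}$. Also $\sum_i\lambda_iG_i\preceq W^{-1}$. Therefore

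$$\theta_i/2\le\Delta_i\le\theta_i,\qquad\sum_i\theta_i\le1.\tag{8}$$

*Step 2: the reference schedule.* Let $\xi_0,\xi_1,\dots$ be independent and uniform on $[2/K,4/K]$. Initially all weights equal $\lambda^0=(N\max_sx(s)^2)^{-1}$, and no index is frozen. Note that $Y\ge d^2/\operatorname{tr}R\ge\lambda^0$.

At step $k$, select the unfrozen index $i$ of least weight, breaking ties by the smallest $i$.

- If $\Delta_i\le\xi_k$, *accept* the step and double $\lambda_i$.
- Otherwise freeze $i$. If $K$ indices are now frozen, release them all. This ends a *round*.

Halt as soon as some weight is at least $4Y$.

Let $F_k$ and $\Delta(k)$ be the values of $F$ and of the selected $\Delta_i$ before step $k$. The sequence $F_k$ is nonincreasing. All weights stay below $8Y$, and the eigenvalues of $(8YR)^{-1}$ sum to $1/8$. Hence

$$d\ge F_k\ge\operatorname{tr}(I+8YR)^{-1}\ge\tfrac19.$$

We claim that, for all values of the thresholds,

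$$\sum_{k\ \rm accepted}\Delta(k)F_k^{-1/4}\le C,\qquad\sum_{k:\ \Delta(k)\ge1/K}F_k^{-1/4}\le C.\tag{9}$$

An accepted step increases $F^{-1/4}$ by at least $\Delta(k)F_k^{-1/4}/4$. This proves the first bound, and it covers the accepted steps in the second.

For the other steps, consider a complete round, with initial and final values $F^{\rm start}$ and $F^{\rm end}$. By (8), one of the $K$ frozen indices has $\Delta_i\le1/K$ at the end of the round. When it was frozen, it had $\Delta_i>2/K$. Weights only increase, so for the final weights $\lambda$,

$$(1-1/K)F^{\rm end}\le F_{\lambda^{(i)}}(x)\le(1-2/K)F^{\rm start}.$$

Thus each complete round multiplies $F$ by at most $1-1/K$. A round has at most $K$ rejected steps, and $F\ge1/9$. Summing a geometric series proves (9). It also follows that the schedule halts.

*Step 3: the procedure at a position $t\in\mathcal T_j$.* Start with the completion having $y(t)=0$. Run the same steps with the same thresholds, but compute $\lambda^0$ and $\Delta_i$ from the current $y$.

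Whenever the index $j$ is accepted, first replace $y$ by the completion $y'$ minimizing $\operatorname{tr}(W_\lambda(y)G_j(y'))$, and then double $\lambda_j$. Output $y(t)$ the first time that $\lambda_j\ge\operatorname{tr}R(y)^{-1}$, checking this before each step. Output $0$ if it never happens. For the analysis, let the procedure continue after its output.

The procedure uses only observed values. Its initial weight equals that of the reference schedule at all but at most one position, which we discard.

*Step 4: the effect of the current error.* Put

$$b=\sqrt{\lambda_j}\,(y(t)-x(t)),\qquad\bar A=\sqrt{\lambda_j}\,A_t(\delta_0).$$

Then $W_\lambda(y)^{-1}=W^{-1}+2b\bar A+b^2I$. By Lemma 1(i) and $W\preceq I$,

$$\pm2\bar A\preceq W^{-1},\qquad\|W^{1/2}\bar AW^{1/2}\|_{\rm HS}^2\le\theta_jF,\qquad\|W\|_{\rm HS}^2\le F.$$

Let $|b|\le1/16$. Then $W^{1/2}(2b\bar A+b^2I)W^{1/2}$ has operator norm at most $1/2$. Hence $W_\lambda(y)=W^{1/2}(I+Q)W^{1/2}$ with $\|Q\|_{\rm HS}\le\eta\sqrt F$, where $\eta=4|b|\sqrt{\theta_j}+2b^2$. Consequently,

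$$|F_\lambda(y)-F|\le\eta F,\qquad|\operatorname{tr}((W_\lambda(y)-W)\bar A)|\le\eta\sqrt{\theta_j}\,F.\tag{10}$$

Let $\theta_j'$ be the value of $\theta_j$ at $\lambda^{(i)}$. Applying (10) at $\lambda$ and at $\lambda^{(i)}$ gives, for $|b|\le1/32$,

$$|\Delta_i(y)-\Delta_i|\le C\Big(|b|\sqrt{\theta_j+\theta_j'}+b^2\Big).\tag{11}$$

Suppose that both the procedure and the reference schedule accept $j$ at step $k$. Then $\theta_j\le1/16$ by (8), so $\eta\le9|b|/8$. After the update and the doubling, the scaled error is $b^+=-\sqrt2\operatorname{tr}(W_\lambda(y)\bar A)/F_\lambda(y)$. Put $\nu_{t,k}=|\operatorname{tr}W\bar A|/F$. By (10),

$$|b^+|\le\frac{\sqrt2\,(\nu_{t,k}+\eta/4)}{1-\eta}\le2\nu_{t,k}+\frac{|b|}2.\tag{12}$$

*Step 5: most positions follow the reference schedule.* Define

$$V_{t,k}^2=\lambda^0x(t)^2d^{1/2}+\sum_l\nu_{t,l}^2F_l^{1/2},$$

where the sum is over the steps $l<k$ at which the reference schedule accepts $j$. At such a step, Lemma 1(ii) and (8) give

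$$\sum_{t\in\mathcal T_j}\nu_{t,l}^2\le d\theta_j/F_l\le2d\Delta(l)/F_l.$$

By (9), summing over all positions of the family,

$$\sum_tV_{t,k}^2\le Cd\qquad\text{for every }k.\tag{13}$$

Let $c>0$ be a small absolute constant. Call $t$ *good at time $k$* if $V_{t,k}\le c$ and all its decisions before step $k$ agree with the reference schedule. This depends only on $\xi_0,\dots,\xi_{k-1}$. Induction using (12) shows that a good position satisfies

$$|b|\le4V_{t,k}F_k^{-1/4}\le7c.\tag{14}$$

Choose $c$ so that (14) gives $|b|\le1/32$ and makes the right side of (11) at most $1/K$.

A good position can disagree at step $k$ only if $\xi_k$ lies between $\Delta_i(y)$ and $\Delta(k)$. This requires $\Delta(k)\ge1/K$, and its conditional probability is at most $K|\Delta_i(y)-\Delta(k)|/2$.

Each segment has at most $d$ positions. So, by (8), the sum of $\theta_j+\theta_j'$ over all positions is at most $2d$. Combine this with (11), (13), (14) and the Cauchy–Schwarz inequality. The conditional expected number of good positions that disagree at step $k$ is at most

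$$Cd\,F_k^{-1/4}\,\mathbf 1\{\Delta(k)\ge1/K\}.$$

By (9), the sum over $k$ is at most $Cd$. By (13), at most $Cd$ positions ever have $V_{t,k}>c$. Thus the expected number of positions that are not good at the halting time is at most $Cd$.

*Step 6: the output.* The last reference step doubles a weight that is at least $2Y$ and is the least among the unfrozen ones. Hence $\lambda_j\ge2Y$ for all but $K$ segments.

Take a good position in such a segment. By (14) and (7), $\operatorname{tr}R(y)^{-1}\le2Y\le\lambda_j$, so the output has been made by the halting time. At the moment of output, the error $a$ satisfies $a^2\operatorname{tr}R(y)^{-1}\le b^2\le2^{-10}$. By (7) with $x$ and $y$ exchanged, $a^2Y\le2^{-9}$. The output is therefore close, and the expected number of failing positions is at most $Cd$.

Finally, at each position take the smallest median of the output over the thresholds. This is a deterministic Borel function of the observed values. It is close unless the failure probability at that position is at least $1/2$, which happens at no more than $Cd$ positions. $\square$

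*Proof of Lemma 5.* For two completions at $t$, put

$$\rho(y,y')=\operatorname{tr}\big[(R(y)+R(y'))^{-1}(R(y)-R(y'))\big]=-\rho(y',y).$$

Let $f_0=2^{-6}$. Enumerate the completions whose values on $t+S$ are rational. Choose the first one with $\sup_{y'}\rho(y,y')<f_0/2$, or fill in zeros if there is none.

*Step 1: levels.* For $D\succeq0$, put

$$\Phi(D)=\operatorname{tr}\big(D(2R+D)^{-1}\big)=d-2\operatorname{tr}\big(R(2R+D)^{-1}\big).$$

The first expression shows that $\Phi$ is subadditive. Also $\Phi(D(u))\ge\|u\|_x^2/(2+\|u\|_x^2)$. Hence $x+u_t$ is close whenever $\Phi(D(u))\le f_0$.

Consider the levels $f=2^kf_0\le2d$, $k\ge0$, and the sets $U_f=\{u:\Phi(D(u))\le f\}$. We construct $W_f$ such that

$$0\preceq W_f\preceq(2R+D(u))^{-1}\qquad\text{for all }u\in U_f.$$

Put

$$Z_f=(2R)^{-1}-W_f,\qquad\zeta_t=\operatorname{tr}(Z_fR_t),\qquad\beta_t=\sup_{u\in U_f}|\operatorname{tr}W_fA_t(u)|.$$

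The construction will also ensure that

$$\sum_t\zeta_t\le Md'f,\qquad\sum_t\beta_t^2\le Md'f.\tag{15}$$

If $f\ge d$, take $W_f=0$. Otherwise $U_f$ is a compact neighbourhood of zero. Choose $v_1,\dots,v_{2M}\in U_f$ to maximize $\det\Sigma$, where $\Sigma=\sum_lv_lv_l^\top$.

Some $l$ has $v_l^\top\Sigma^{-1}v_l\le1/2$. Replacing this $v_l$ by $u\in U_f$ multiplies the determinant by at least $(1+u^\top\Sigma^{-1}u)/2$. Hence $u^\top\Sigma^{-1}u\le1$, so $u=\sum_lc_lv_l$ with $\sum_lc_l^2\le1$. It follows that

$$D(u)\preceq D_f:=\sum_lD(v_l),\qquad\Phi(D_f)\le2Mf.$$

Take $W_f=(2R+D_f)^{-1}$. Then $\operatorname{tr}(Z_fR)=\Phi(D_f)/2$ and $\operatorname{tr}(W_fD_fW_fR)\le\Phi(D_f)/2$. Also $\beta_t^2\le\sum_l(\operatorname{tr}W_fA_t(v_l))^2$. Lemma 1(ii) now gives (15).

Let $c>0$ be a small absolute constant. Discard every $t$ at which $\zeta_t>cf$ or $\beta_t>cf$ for some level. By (15), this removes at most $CMd\log d$ positions.

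*Step 2: the test at a remaining position.* Let $u\in U_f$ and $y=x+u_t$. Put

$$A=A_t(u),\qquad D=D(u),\qquad W=(2R+D)^{-1},\qquad\widetilde W=(R(y)+R)^{-1}=(W^{-1}+2A)^{-1}.$$

Lemma 1(i) gives $\pm2A\preceq W^{-1}/\sqrt2$, so $\widetilde W\preceq4W$. From the identity $\widetilde W=W-2WAW+4WA\widetilde WAW$, we get

$$\rho(y,x)=d-2\operatorname{tr}(\widetilde WR)=\Phi(D)+4\operatorname{tr}(WRWA)-8\operatorname{tr}(A\widetilde WA\,WRW).$$

We have $WRW\preceq W/2$ and $WDW\preceq(2R)^{-1}-W\preceq Z_f$. By Lemma 1(i), the last term is at most $16\operatorname{tr}(WAWA)\le16\zeta_t$ in absolute value.

For the middle term, write

$$2WRW=W_f+(W-W_f)-WDW.$$

Both $V=W-W_f$ and $V=WDW$ satisfy $0\preceq V\preceq W$ and $V\preceq Z_f$. So Lemma 1(i) gives $|\operatorname{tr}VA|\le\sqrt{f\zeta_t}$. If $c$ is small enough,

$$|\rho(y,x)-\Phi(D)|\le2\beta_t+4\sqrt{f\zeta_t}+16\zeta_t\le f/4.$$

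Apply this with the least level for which $u\in U_f$. We obtain $\rho(y,x)\ge-f_0/4$ for every $y$. We also obtain $\rho(y,x)\ge f_0/2$ whenever $\Phi(D(u))>f_0$.

The first inequality gives $\sup_{y'}\rho(x,y')\le f_0/4$. The formula

$$\rho(y,y')=d-2\operatorname{tr}\big[(R(y)+R(y'))^{-1}R(y')\big]$$

shows that $\rho(y,y')\to\rho(x,y')$ as $y\to x$, uniformly in $y'$. Hence some rational completion passes the test. By the second inequality, every completion that passes is close. $\square$

*Proof of Theorem 1.* At an interior position, output the value of the completion with singular $R(y)$, if there is one. It is unique by Lemma 2. Otherwise take the completion from Lemma 4 or Lemma 5 and apply Lemma 3. Output $0$ at non-interior positions and whenever the result is not finite.

If $R(x)$ is singular, recovery is exact at all interior positions. If it is invertible, Lemma 2 shows that all but at most $M$ interior positions are regular. It remains to estimate $\kappa(x)$.

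Let $h$ attain $\mathcal E_n(x)$, and put $g=\delta_0-h$. For $n<p\le d-n$, let $g_p=(g(p-q))_{q=1}^d$. Then

$$\langle g_p,x^{(j)}\rangle=(g\circ x)(j+p),\qquad\langle Jg_p,x^{(j)}\rangle=(\check g\circ x)(j+d+1-p).$$

Both arguments lie in $[n+1,N-n]$, so $g_p^\top Rg_p\le\mathcal E_n(x)$.

For $u$ supported in $S$, we have $\langle g_p,u^{(-p)}\rangle=(g\circ u)(0)=u(0)$. Hence

$$u(0)^2\le\mathcal E_n(x)\,u^{(-p)\top}R^{-1}u^{(-p)}.$$

Summing over $p$ gives $\kappa(x)\le\mathcal E_n(x)/(d-2n)$.

Take $d=\lceil14n/\varepsilon\rceil$, so that $d'/(d-2n)\le1+\varepsilon/3$. Apply Lemma 3 with $\varepsilon/3$ in place of $\varepsilon$. This proves (5). The number of discarded positions is at most $Cd/\varepsilon$ if $M=1$, and at most $C(M^{3/2}d/\varepsilon+Md\log d)$ in general. Both are at most the corresponding $m$. $\square$

*Proof of Theorem 2.* Pad the record with $4d$ zeros at each end, and use the rule above with the given $d$. The case $x=0$ is trivial. Otherwise $R$ is an invertible Toeplitz matrix with $e_\omega^*Re_\omega=dN\phi_d(\omega)$. By the Cauchy–Schwarz inequality,

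$$\operatorname{tr}R^{-1}=\frac1{2\pi}\int e_\omega^*R^{-1}e_\omega\,d\omega\ge\frac1{2\pi}\int\frac{d^2}{e_\omega^*Re_\omega}\,d\omega=\frac d{N\sigma^2(\phi_d)}.\tag{16}$$

Since $d'\kappa(x)=d/\operatorname{tr}R^{-1}$, Lemmas 2–4 give the result. $\square$

*Proof of Theorem 3.* Let $k=\lfloor\beta n\rfloor$, where $\beta\in(0,1)$ is chosen below. Put independent random signs at the places $2n+1,\dots,2n+k$, and zeros elsewhere.

At each of these places the estimate is independent of the sign. So its error is at least $1$ with probability at least $1/2$. Hence, with probability at least $1/3$, there are at least $k/4$ such errors.

Let $\Pi=|X(e^{i\omega})|^2/k$, and let $\psi$ be its Fejér mean of order $n$. Consider the even kernel (4) with $d=n$ and $W=R^{-1}$, for the padded record. Its error at $t$ is $-\operatorname{tr}(WA_t(\delta_0))/\operatorname{tr}W$. Lemma 1(ii) and (16) give

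$$\mathcal E_n(x)\le n/\operatorname{tr}W\le k\,\sigma^2(\psi).$$

The Fourier coefficients of $\Pi$ vanish for $|s|\ge k$, and have second moments at most $1/k$ for $s\neq0$. Thus $\mathbb E\,\frac1{2\pi}\int|\Pi-\psi|^2d\omega\le2\beta^2$. With probability at least $0.9$, we therefore have $\frac1{2\pi}\int|\Pi-\psi|\,d\omega\le5\beta$. In that case,

$$\frac1{\sigma^2(\psi)}\ge\frac1{2\pi}\int\frac{d\omega}{\psi+\sqrt\beta}\ge\frac1{2\pi}\int\frac{d\omega}{\Pi+\sqrt\beta}-5.$$

For almost every pair $(\omega,\omega')$, the central limit theorem shows that $\Pi(\omega)$ and $\Pi(\omega')$ converge jointly to independent standard exponential variables (compare [21]). By bounded convergence for the first two moments, the last normalized integral converges in probability to

$$\int_0^\infty\frac{e^{-z}}{z+\sqrt\beta}\,dz.$$

Choose $\beta$ so that this exceeds $8B+6$. For large $n$, we then have $B\mathcal E_n(x)<k/8$ with probability at least $0.8$.

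Some record has both this property and $k/4$ errors of size at least $1$. For that record, $|E|\ge k/8$. $\square$

*Proof of Theorem 4.* (i) Apply Theorem 1 on each block $[k^2,(k+1)^2)$, $k\ge1$, and on its mirror image, with $n=\lceil\sqrt k\rceil$ and $\varepsilon=k^{-1/8}$. A block has $2k+1$ positions, of which $O(k^{3/4})$ are exceptional. So the exceptional positions have density zero and do not affect $\ell$.

Fix an even, finitely supported $h$ with $h(0)=0$. It belongs to $\mathcal H_n$ for all large $k$. Hence

$$\ell(x)\le\lim_{N\to\infty}\frac1{2N}\sum_{|t|\le N}|x(t)-(h\circ x)(t)|^2=\int|1-H|^2d\mu.$$

Now use (2).

(ii) Let $x=x_1+x_2$. Here $x_1$ is a stationary Gaussian process whose spectral measure is the continuous part of $\mu$. The independent process $x_2$ represents the atoms of $\mu$ by sinusoids with fixed amplitudes and independent uniform phases. At the frequencies $0$ and $\pi$, random signs replace the phases.

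By Birkhoff's theorem, the empirical covariances of $x$ converge almost surely and in $L^1$. The process $x_1$ is ergodic, because its spectrum has no atoms [22], and its empirical correlation with any fixed sinusoid tends to zero. Approximating $x_2$ in mean square by finite sums shows that the limits are the Fourier coefficients of $\mu$. Thus $x\in\mathcal X(\mu)$ almost surely.

By (2), given $x_2$ and $\{x_1(s)\}_{s\ne t}$, the value $x(t)$ is Gaussian with variance $\sigma^2(\phi)$. The Gaussian density is symmetric and unimodal. Therefore, with $Z$ standard normal,

$$\mathbb E\min(|\widehat x(t)-x(t)|^2,B)\ge\mathbb E\min(\sigma^2(\phi)Z^2,B).$$

Average over $t$, apply the reverse Fatou lemma, and let $B\to\infty$. This gives $\mathbb E\,\ell(x)\ge\sigma^2(\phi)$. $\square$

*Proof of Corollary 1.* Choose $\tau$ uniformly from $\{1,\dots,N\}$, independently of $x$. Apply the rule of Theorem 1 at position $\tau$ to the record $(x(1-\tau),\dots,x(N-\tau))$. By stationarity, this record is independent of $\tau$.

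Let $E$ consist of the positions of its $\min(\lfloor m\rfloor,N)$ largest errors, and put $\Omega=\{\tau\notin E\}$. The kernels $h$ and $\check h$ have equal mean square errors, so $\mathbb E\,\mathcal E_n\le N\sigma_n^2$. Taking expectations in (5) completes the proof. $\square$

## V. On robustness with respect to noise

Theorem 1 holds for every record, so it applies directly to a contaminated record $x=x_0+\eta$. The function $\mathcal E(h,\cdot)^{1/2}$ is a seminorm, and $\mathcal E(h,\eta)^{1/2}\le\sup_\omega|1-H(e^{i\omega})|\,\|\eta\|_{\ell_2}$. Hence (5) gives

$$\Big(\sum_{t\notin E}|\widehat x(t)-x_0(t)|^2\Big)^{1/2}\le\|\eta\|_{\ell_2}+\sqrt{1+\varepsilon}\inf_{h\in\mathcal H_n}\Big(\mathcal E(h,x_0)^{1/2}+\sup_\omega|1-H(e^{i\omega})|\,\|\eta\|_{\ell_2}\Big).$$

In [2], the kernel is fixed in advance, and greater accuracy on clean inputs increases the amplification of noise. Here the bound contains the best balance between these two terms. The rule needs neither the noise level nor the spectrum of $x_0$.

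## VI. Discussion and future development

For one missing value and fixed $\varepsilon$, Theorems 1 and 3 determine the cost of knowing nothing about the sequence: a number of positions proportional to the order of the competing kernels.

These results do not contain the theorem of [2]. That theorem assumes known spectral zeros and controls the error at every position. Theorem 3 shows that a rule which has to match the best kernel on every record must allow exceptions. Likewise, Theorem 4 answers the question about necessary conditions for classes defined by a power spectrum and for recovery in density. It does not treat uniform recovery in $\ell_2$.

Several questions remain open:

- Can the factor $\log 2n$ be removed for $M>1$?
- What is the best dependence on $M$ and $\varepsilon$?
- Does (5) hold for all records when the kernels are judged in only one direction of time?

We have not optimized the constants or studied the computational cost of the rules.
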